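\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.2cm]{geometry}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Concentration of Curvature\\in the Aerodynamic Newton Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gaussian curvature measure of every optimal three-dimensional convex body in the Newton problem is shown to be concentrated on its singular points, and hence on countably many Lipschitz curves. No regularity is assumed. The known theorems on the lack of strict convexity are also strengthened and extended to every dimension.
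\end{abstract}

\section{Introduction}

Newton's problem asks for a convex body of given base and height that has the least resistance in a rare medium. If the front surface is the graph of a convex function $u$, the resistance is
\[
	\int_\Omega\frac{dx}{1+|u'(x)|^2}.
\]
Newton found the best body of revolution. Brock, Ferone and Kawohl \cite{Brock} showed that it is not optimal among all convex bodies, because the Gaussian curvature of an optimal surface vanishes on every part of class $C^2$. Lokutsievskiy and Zelikin \cite{LZ} derived this theorem from a formula that expresses the resistance through a Hessian measure of the conjugate function.

The total curvature of a convex body is fixed, so the curvature absent from the smooth parts must be located elsewhere. Computations \cite{Oudet,Wachsmuth} suggest that it lies on edges and vertices. Plakhov \cite{PlakhovNose,PlakhovSing} proved that the extreme points of an optimal body, which carry the curvature, belong to the \emph{closure} of the set of singular points. We prove that the curvature is carried by the singular points themselves.

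\section{Statement of the problem}

Let $n\ge2$, let $\Omega\subset\R^n$ be a compact convex set with nonempty interior, and let $M>0$. As in \cite{LZ}, $C_M$ is the class of closed convex functions $u$ with $\dom u=\Omega$, $\inf u=0$ and $u\le M$ on $\Omega$. The problem is
\begin{equation}\label{problem}
	J(u)=\int_\Omega f(u'(x))\,dx\to\min,\qquad u\in C_M,\qquad f(p)=\frac1{1+|p|^2}.
\end{equation}

Let $L^n$ be Lebesgue measure. The Hessian measures of a convex function $w$ are defined on Borel sets $A\subset\Int\dom w$ by the Steiner formula \cite{Colesanti}
\begin{equation}\label{eq:steiner}
	L^n\{x+\eps p:\ x\in A,\ p\in\partial w(x)\}=\sum_{j=0}^n\binom nj F_{n-j}(A|w)\,\eps^j,\qquad\eps>0.
\end{equation}
Here $F_n=L^n$ and $nF_{n-1}=\Delta w$. The measure $F_0(A|w)=L^n(\partial w(A))$ is, up to a positive density on the space of slopes, the Gaussian curvature measure of the graph.

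\begin{defn}
A point $x\in\Int\dom w$ is \emph{regular} if $w$ is differentiable at $x$, and \emph{singular} otherwise. It is \emph{exposed} if some supporting affine function of $w$ coincides with $w$ at $x$ only.
\end{defn}

Throughout, $u$ is an optimal solution of \eqref{problem} and $\Sigma$ is its set of singular points. The following results are known.

\begin{enumerate}
	\item \textit{Existence.} An optimal solution exists \cite{Buttazzo}.
	\item \textit{Modulus of the gradient.} One has $|u'|\notin\,]0;1[$ almost everywhere (\cite{Buttazzo}, \cite[Theorem 4]{LZ}).
	\item \textit{Lack of strict convexity.} If $n=2$ and $u$ is of class $C^2$ on an open set where $0<u<M$, then $\det u''=0$ there (\cite{Brock}, \cite[Theorem 5]{LZ}; see also \cite{Lachand}).
	\item \textit{Extreme points.} If $n=2$ and $u$ is differentiable on an open set, then $\epi u$ has no extreme points over this set. This was proved for a large class of integrands in \cite{PlakhovSing}.
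\end{enumerate}

Results 3 and 4 require an open set free of singular points. Our main theorem does not.

\begin{thm}\label{thm:main}
Let $n=2$. For every $\Omega$, every $M$ and every optimal solution $u$,
\[
	F_0(\Int\Omega\setminus\Sigma\,|\,u)=0.
\]
In other words, the set of all values of the gradient $u'$ has area zero.
\end{thm}

The singular set of a convex function of two variables is covered by countably many Lipschitz curves \cite{Zajicek}. So the curvature of an optimal body is concentrated on countably many curves, and the supporting plane in almost every direction touches the body at a singular point.

\begin{thm}\label{thm:anydim}
Let $n\ge2$ be arbitrary.
\begin{itemize}
	\item[(i)] If $u$ has a second-order Taylor expansion at $x\in\Int\Omega$, then $\det u''(x)=0$. In particular, $\det u''=0$ almost everywhere.
	\item[(ii)] Every neighborhood of a regular exposed point meets $\Sigma$ in a set of positive $(n-1)$-dimensional Hausdorff measure.
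\end{itemize}
\end{thm}

Exposed points are dense among extreme points by Straszewicz's theorem. Hence Theorem~\ref{thm:anydim} gives results 3 and 4 in every dimension.

\begin{remark}
By Theorem \ref{thm:anydim}(i), the measure $F_0(\,\cdot\,|u)$ is singular with respect to area. For this reason Theorem \ref{thm:main} does not follow from a description of $u$ on a set of full area. For example, let $g''$ be the Cantor measure plus small atoms at the midpoints of the gaps. The function $g(x_1)+g(x_2)$ satisfies the conclusions of results 3 and 4, and is even locally affine outside a closed null set. Yet most of its curvature is carried by regular points.

We do not prove that regular exposed points are absent altogether, or that the number of singular curves is finite.
\end{remark}

In \S\ref{sec:var} we compute the variations of the resistance, and in \S\ref{sec:anydim} we prove Theorem \ref{thm:anydim}. The proof of Theorem \ref{thm:main} has three parts.
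\begin{itemize}
	\item A segment in the graph of the conjugate function $u^*$, along which $f$ is strictly concave, keeps exposed points of $u^*$ at a definite distance (\S\ref{sec:segments}).
	\item If the theorem fails, there are affine rescalings in which exposed points of $u^*$ become dense while $u$ keeps a compact sublevel set (\S\ref{sec:scale}).
	\item By the first part, the limit of these rescalings solves an Euler equation. This makes it possible to decrease the resistance (\S\ref{sec:limit}).
\end{itemize}

\section{Variations of the conjugate function}
\label{sec:var}

Put $v=u^*$ and let $s_\Omega$ be the support function of $\Omega$. By \cite[\S3]{LZ}, the conjugates of the elements of $C_M$ are the convex functions $w$ with $w(0)=0$ and $s_\Omega-M\le w\le s_\Omega$, and $v$ minimizes among them the functional
\[
	J^*(w)=\int f(p)\,F_0(dp|w).
\]
The open set $G=\{s_\Omega-M<v<s_\Omega\}$ does not contain $0$. So uniformly small variations of $v$ in a fixed compact subset of $G$ are admissible, provided that they preserve convexity.

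Denote by $D(w_1,\dots,w_n)$ the mixed Monge--Amp\`ere measure, that is, the symmetric multilinear form with $D(w,\dots,w)=F_0(\,\cdot\,|w)$. For smooth functions its density is the mixed discriminant of the Hessians. On convex functions it is nonnegative, local, and weakly continuous under locally uniform convergence (see \cite{ColesantiHug} for the continuity of $F_0$). It extends by linearity to differences of convex functions, such as $f$. We write $w[j]$ for an argument repeated $j$ times.

\begin{lemma}\label{lm:var}
Let $w$ be convex and let $\psi=w-v$ have compact support in $G$. Then
\begin{equation}\label{eq:increment}
	J^*(w)-J^*(v)=\sum_{j=0}^{n-1}\int\psi\,dD(f,w[j],v[n-1-j]),
\end{equation}
and the measure $\mu=D(f,v[n-1])$ satisfies
\begin{equation}\label{eq:first}
	\int\psi\,d\mu\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We have $D(w[n])-D(v[n])=\sum_jD(\psi,w[j],v[n-1-j])$. For smooth functions, $f$ and $\psi$ can be interchanged by two integrations by parts, since mixed cofactor matrices of Hessians are divergence free. Mollification gives \eqref{eq:increment} in general. To obtain \eqref{eq:first}, apply \eqref{eq:increment} to $v+\tau\psi$, divide by $\tau$ and let $\tau\to+0$.
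\end{proof}

Let $E$ be the set of regular exposed points of $u$.

\begin{lemma}\label{lm:E}
Let $x\in E$ and $p=u'(x)$. Then $|p|\ge1$, $0<u(x)<M$ and $p\in G$. Moreover, $p$ is a regular exposed point of $v$, and $v'(p)=x$.
\end{lemma}

\begin{proof}
If $|p|<1$, then $|u'|<1$ near $x$. By result 2 the function $u$ is then constant near $x$, which is impossible. Since $p\ne0$, we get $0<u(x)<M$ and $v(p)=\langle p,x\rangle-u(x)<s_\Omega(p)$. Take $y\in\partial\Omega$ with $\langle p,y\rangle=s_\Omega(p)$. The tangent plane at $x$ does not touch the graph over $y$, so $v(p)>\langle p,y\rangle-u(y)\ge s_\Omega(p)-M$. The last assertion restates the equalities $\partial u(x)=\{p\}$ and $\partial v(p)=\{x\}$.
\end{proof}

\section{Lack of strict convexity in any dimension}
\label{sec:anydim}

We write $A:B=\operatorname{tr}AB$ for symmetric matrices. The matrix $f''(p)$ has the eigenvalue $(6|p|^2-2)/(1+|p|^2)^3$ in the direction of $p$, which is positive for $|p|\ge1$. On $p^\perp$ it has the negative eigenvalue $-2/(1+|p|^2)^2$.

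Part (i) of Theorem \ref{thm:anydim} is proved by a blow-up; an analogous statement for the capacity--area problem was obtained in \cite{Zhang}. The competitor in part (ii) is a dual form of Plakhov's nose stretching \cite{PlakhovNose,PlakhovSing}.

\begin{proof}[Proof of Theorem \ref{thm:anydim}(i)]
Suppose that $A=u''(x_0)$ is positive definite. Then $x_0\in E$. Put $p_0=u'(x_0)$ and $e=p_0/|p_0|$. As $r\to0$, the functions
\[
	u_r(x)=r^{-2}\big(u(x_0+rx)-u(x_0)-r\langle p_0,x\rangle\big)
\]
converge locally uniformly to $g(x)=\frac12\langle Ax,x\rangle$, and their conjugates converge to $g^*$. Apply the rescaled inequality \eqref{eq:first} to $\psi=(1-u_r^*)_+$. In the limit, the mixed discriminant of $f''(p_0),A^{-1},\dots,A^{-1}$ is nonnegative. This means that $f''(p_0):A\ge0$.

Now let $\varphi=1+\kappa\langle e,x\rangle^2$, where $\kappa>0$ is so small that $\{\varphi\ge g\}$ is bounded. Replace $u_r$ by $\max\{u_r,\varphi\}$ in a large ball. For small $r$ this is an admissible variation of $u$. The affine part of $f$ does not contribute to the increment of $J$. So the increment, divided by $r^{n+2}$, tends to
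\[
	\frac12\int_{\varphi>g}\big\langle f''(p_0)(\varphi'+g'),\varphi'-g'\big\rangle\,dx
	=-\frac12\,f''(p_0):(A+2\kappa\,e\otimes e)\int(\varphi-g)_+\,dx<0.
\]
This contradicts optimality. The expansion exists almost everywhere by Alexandrov's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anydim}(ii)]
Let $x_0\in E$, and suppose that $\Sigma\cap\omega$ has zero $(n-1)$-dimensional measure for a neighborhood $\omega\Subset\Int\Omega$ of $x_0$. Put $p_0=u'(x_0)$ and $q(p)=\langle p_0,p-p_0\rangle^2$. Choose a closed ball $N\subset G$ centered at $p_0$ and constants $c,C>0$ such that $\partial v(N)\subset\omega$ and
\begin{equation}\label{eq:concave}
	f+c|p|^2-Cq\quad\text{is concave on }N.
\end{equation}

First we show that $\mu|_N$ is concentrated on the exposed points of $v$. Let a compact set $A\subset N$ contain no such points. Then $\partial v(A)\subset\Sigma\cap\omega$, and hence
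\[
	\{p+\eps x:\ p\in A,\ x\in\partial v(p)\}\subset\eps\,\{x+\eps^{-1}p:\ x\in\Sigma\cap\omega,\ p\in\partial u(x)\}.
\]
Both $L^n$ and $\Delta u$ vanish on $\Sigma\cap\omega$, the latter because $u'\in BV_{\rm loc}$. By \eqref{eq:steiner}, the set on the right has volume $O(\eps^{n-2})$ as $\eps\to\infty$. Thus $F_1(A|v)=0$. Since $f''$ is bounded, $|\mu|$ is at most a multiple of $D(\frac12|p|^2,v[n-1])=F_1(\,\cdot\,|v)$, so $|\mu|(A)=0$.

Next we show that $\mu\le0$ near $p_0$. Let an affine function $l$ with gradient $x$ support $v$ at a point outside $\Int N$. The numbers $v(p_0)-l(p_0)=v(p_0)+u(x)-\langle p_0,x\rangle$ are bounded away from zero. Otherwise $x\to x_0$ along a sequence, and $\partial u(x)$ would shrink to $p_0$. So there is a smaller ball $N'$ centered at $p_0$ on which all these differences $v-l$ exceed a positive constant.

For a continuous $\varphi\ge0$ supported in $N'$, put $\psi_\tau=\tau^{-1}(\conv(v-\tau\varphi)-v)$, where $\conv$ denotes the greatest convex minorant. Then $-\max\varphi\le\psi_\tau\le-\varphi$, and $\psi_\tau$ vanishes outside $N$ for small $\tau>0$. If a supporting function $l$ touches $v$ only at $p$, then for each $\eps>0$ we have $l-\tau(\varphi(p)+\eps)\le v-\tau\varphi$ for small $\tau$. Hence $\psi_\tau\to-\varphi$ at all exposed points, and \eqref{eq:first} gives $\int\varphi\,d\mu\le0$.

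Finally, let $l$ be the supporting function of $v$ at $p_0$. Put $w=\max\{v,l+\tau+\eps q\}$ in $N'$ and $w=v$ elsewhere. For small $\tau,\eps>0$ this function is convex and admissible. On the open set $\{\psi>0\}$, where $\psi=w-v$, its Hessian is $\eps q''$ and has rank one. So the terms of \eqref{eq:increment} with $j\ge2$ vanish. The term with $j=0$ is nonpositive. By \eqref{eq:concave},
\[
	J^*(w)-J^*(v)\le-c\eps\int\psi\,dD(|p|^2,q,v[n-2]).
\]

It remains to see that the last integral is positive. We use B\l ocki's integration by parts \cite{Blocki}. Let $\chi=(l+\tau-v)_+\le\psi$ and let $|p|\le R$ on $N$. For smooth $v$ and $k\ge1$ we have $(\chi^{k+1})''\ge-(k+1)\chi^kv''$. Hence, with any convex functions in the remaining places,
\[
	\int\chi^{k+1}dD(|p|^2,\dots)=\int(|p|^2-R^2)\,dD(\chi^{k+1},\dots)\le(k+1)R^2\int\chi^k\,dD(v,\dots).
\]
Apply this $n-2$ times to mollifications of $v$ and pass to the limit. We obtain
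\[
	0<\int\chi^{n-1}dD(|p|^2[n-1],q)\le\mathrm{const}\int\chi\,dD(|p|^2,q,v[n-2]).
\]
Thus $J^*(w)<J^*(v)$, a contradiction.
\end{proof}

\section{Segments in the graph}
\label{sec:segments}

From now on $n=2$. We recall some facts about a convex function $w$, which follow from $w'\in BV_{\rm loc}$ \cite[\S\S3.9--3.11]{AFP}.
\begin{itemize}
	\item Its second derivative is a measure $w''=B\,\Delta w$, where $B(x)\ge0$ and $\operatorname{tr}B(x)=1$.
	\item At $\Delta w$-almost every singular point, $\partial w(x)$ is a segment, and $B(x)=e\otimes e$ for a unit vector $e$ along this segment.
	\item A pure second derivative of $w$ is the integral of the second derivatives of the restrictions of $w$ to parallel lines.
	\item For smooth $g$, the density of $\Div g'(w')$ with respect to $\Delta w$ is the mean of $g''(p):B(x)$ over $p\in\partial w(x)$ (the chain rule).
\end{itemize}

In this section $w$ is a finite convex function of $(s,t)\in\R^2$, and its subgradients are denoted by $(\xi,\eta)$. We consider the two conditions
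\begin{align}
	\int\psi\,d\big(3w_{tt}-\tfrac12w_{ss}\big)&\le0,\label{eq:H}\\
	\int\psi\,d\big(2w_{tt}-w_{ss}\big)&\le0.\label{eq:H2}
\end{align}
Such a condition \emph{holds in an open set} $W$ if it is satisfied for all $\psi\ge0$ with compact support in $W$ for which $w+\psi$ is convex. Both conditions are preserved by translations, homotheties, the reflection $t\mapsto-t$, multiplication of $w$ by a positive number and addition of an affine function. If \eqref{eq:H} holds and $|\sigma|\le1$, then \eqref{eq:H2} holds in the coordinates $(s,t-\sigma s)$, because $w_{ss}\le2(\partial_s+\sigma\partial_t)^2w+2\sigma^2w_{tt}$.

The first lemma produces a segment in the graph. Its variation by convex envelopes is related to the sweeping conditions of Rochet and Chon\'e \cite{Rochet}.

\begin{lemma}\label{lm:cross}
Let \eqref{eq:H2} hold in a neighborhood $W$ of $\Pi=[-\ell;\ell]\times[t_0;t_1]$, where $t_1-t_0<\ell$. Let $I$ be a closed interval of length $\delta>0$. Suppose that the subgradients of $w$ at points of $\Pi$ have the following properties:
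\begin{itemize}
	\item[(a)] $\eta<\min I$ on the lower side of $\Pi$, and $\eta>\max I$ on the upper side;
	\item[(b)] if $\dist(\eta,I)\le\delta$, then $|\xi|\le\delta/4$.
\end{itemize}
Then some supporting affine function with $\eta\in I$ coincides with $w$ on a segment joining the left and right sides of $\Pi$.
\end{lemma}

\begin{proof}
Suppose not. Let $Z$ be the compact set of points of $\Pi$ that have a subgradient with $\eta\in I$. Take a continuous $\varphi$ with compact support in $W$ such that $0\le\varphi\le1$ and $\varphi|_Z=1$. Put $\psi_\tau=\tau^{-1}(\conv(w+\tau\varphi)-w)$, so that $0\le\psi_\tau\le\varphi$. We claim that
\begin{equation}\label{eq:tent}
	\liminf_{\tau\to+0}\psi_\tau(s,t)\ge\frac{\ell-|s|}{2\ell}\qquad\text{on }Z.
\end{equation}

Let $l$ be a supporting function with $\eta\in I$ at a given point of $Z$, and let $F=\{w=l\}$. By (a) and monotonicity, $F\cap\{|s|\le\ell\}\subset Z$. The set $F$ misses one of the lines $s=\pm\ell$, say $s=\ell$. Then $F\cap\{s\ge-\ell\}$ is a compact subset of $Z$. Put $\lambda=(s+\ell)/2\ell$ and fix $\eps>0$. The closed set $\{\lambda-\eps\ge\varphi\}$ lies in the half-plane $s\ge-\ell$ and is disjoint from $F$. By convexity, $w-l$ exceeds a positive multiple of $1+|s|+|t|$ on this set. Hence $l+\tau(\lambda-\eps)\le w+\tau\varphi$ everywhere for small $\tau$, which proves \eqref{eq:tent}.

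Let $A=\{B_{11}>B_{22}\}$. Then $2w_{tt}-w_{ss}\ge w_{tt}-1_Aw_{ss}$, so \eqref{eq:H2} gives $\int\psi_\tau\,dw_{tt}\le\int_A\varphi\,dw_{ss}$. Apply Fatou's lemma and then let $\varphi$ decrease to $1_Z$:
\begin{equation}\label{eq:balance}
	\int_Z\frac{\ell-|s|}{2\ell}\,dw_{tt}\le w_{ss}(A\cap Z).
\end{equation}
On each vertical section of $Z$, the derivative in $t$ runs through the whole of $I$. So the left-hand side is at least $\delta\ell/2$.

At $\Delta w$-almost every point of $A\cap Z$, the subdifferential is a point, or a segment along which $\eta$ varies less than $\xi$. It contains a point with $\eta\in I$. By (b), $\eta$ varies by at most $\delta/2$ on its part with $\dist(\eta,I)\le\delta$. So this part is the whole subdifferential, and $|\xi|\le\delta/4$ on it. Therefore each horizontal section contributes at most $\delta/2$ to the right-hand side of \eqref{eq:balance}. That side is thus at most $\delta(t_1-t_0)/2<\delta\ell/2$, a contradiction.
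\end{proof}

The second lemma shows that one segment forces further segments next to it, with a summable loss of length.

\begin{lemma}\label{lm:hole}
Let \eqref{eq:H} hold in a neighborhood of $[-1;1]^2$. Let $w$ be affine on the segment $\{t=\sigma_0s,\ |s|\le1\}$, where $|\sigma_0|\le\frac12$. Then $w$ has no exposed points within distance $10^{-4}$ of the origin.
\end{lemma}

\begin{proof}
Suppose there is one. It does not lie on the segment. After a translation along the segment, a dilation by $2$ and possibly a reflection, we may assume that it is $(0,a)$ with $0<a<1/1600$. We may also assume that $w\ge0$ and that $w$ vanishes only at $(0,a)$.

We construct supporting affine functions $l_j$ that coincide with $w$ on segments
\[
	R_j=\{t=b_j+\sigma_js,\ |s|\le\ell_j\},\qquad0\le b_j<a,
\]
starting from $b_0=0$, $\ell_0=1$. Since $l_j(0,b_j)>0\ge l_j(0,a)$, we can write
\[
	l_j(0,t)=d_j(b_j+\zeta_j-t),\qquad d_j>0,\quad0<\zeta_j\le a.
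\]
Each step will satisfy
\begin{equation}\label{eq:step}
	\ell_{j+1}=\ell_j-100\zeta_j,\qquad|\sigma_{j+1}-\sigma_j|\le8\zeta_j,\qquad d_{j+1}\le\tfrac34d_j.
\end{equation}

Suppose that $R_0,\dots,R_j$ are constructed. For $i<j$ we have $l_i\le l_{i+1}$ at $(0,b_{i+1})$, which gives $\zeta_i\le b_{i+1}-b_i+\frac34\zeta_{i+1}$. Summation yields
\[
	\zeta_0+\dots+\zeta_j\le4(a+\zeta_j)\le8a.
\]
Hence the number $\ell_{j+1}$ defined by \eqref{eq:step} is at least $\frac12$, and $|\sigma_j|\le\frac12+64a$.

Write $d=d_j$, $\zeta=\zeta_j$ and $\tilde w=w-l_j$. Take $t-b_j-\sigma_js$ as the new coordinate $t$. Then $\tilde w\ge0$, $\tilde w(\pm\ell_j,0)=0$ and $\tilde w(0,t)\ge d(t-\zeta)$. Let $(\xi,\eta)\in\partial\tilde w(s,t)$ with $|s|\le\ell_j$. The subgradient inequality at $(\pm\ell_j,0)$ gives
\begin{equation}\label{eq:subgr}
	\tilde w(s,t)+|\xi|(\ell_j-|s|)\le\eta t.
\end{equation}
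In particular, $\eta\le0$ if $t<0$. If $t>0$ and $\eta\le\frac34d$, join $(s,t)$ to the opposite end of $R_j$. With $\theta=\ell_j/(\ell_j+|s|)\ge\frac12$ we get
\[
	d(\theta t-\zeta)\le\tilde w(0,\theta t)\le\theta\tilde w(s,t)\le\tfrac34d\theta t,
\]
so $t\le8\zeta$. Consequently, \eqref{eq:subgr} gives $|\xi|\le6d/100<d/16$ whenever $0\le\eta\le\frac34d$ and $|s|\le\ell_{j+1}$.

Thus Lemma \ref{lm:cross} applies to $\tilde w$ with $I=[d/4;d/2]$ and $\Pi=[-\ell_{j+1};\ell_{j+1}]\times[-\zeta;9\zeta]$, which lies in the original square. It gives $l_{j+1}$ with $d/2\le d_{j+1}\le\frac34d$, and a segment $R_{j+1}$ in the strip $0\le t\le8\zeta$. So \eqref{eq:step} holds and $b_{j+1}\ge b_j$. In the original coordinates $l_{j+1}(0,\cdot)$ decreases, so $b_{j+1}\le a$. Equality would force $w=0$ on $R_{j+1}$. This completes the step.

On $R_j$ we have $0\le w\le2d_j\zeta_j\to0$. Since $\ell_j\ge\frac12$, the function $w$ vanishes at a point with $s=\frac12$, a contradiction.
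\end{proof}

\section{Choice of the scale}
\label{sec:scale}

Round discs do not reflect the shape of $v$ near an exposed point. We use instead the compact symmetric convex sets
\[
	A_h(p)=\{z:\ v(p+z)+v(p-z)-2v(p)\le h\},\qquad h>0,
\]
which are projections of Macbeath regions of $\epi v$. For fixed $h$, let $\|\cdot\|_p$ be the norm with unit ball $A_h(p)$. The engulfing property of Macbeath regions \cite{ELR} takes the form
\begin{equation}\label{eq:engulf}
	\|q-p\|_p\le\tfrac12\quad\Longrightarrow\quad\|\cdot\|_q\le4\|\cdot\|_p.
\end{equation}
Indeed, after subtracting a supporting function at $p$, we have $0\le v\le h$ on $p+A_h(p)$. So the second difference at $q$ with step $z\in\frac12A_h(p)$ is at most $2h$, and $z/2\in A_h(q)$ by convexity. It follows that the two norms are equivalent with constant $4$ if $\|q-p\|_p\le\frac18$.

Let $K\subset u'(E)$ be compact and let $U$ be the unit disc. Given $p_k\in K$ and $h_k>0$, John's theorem provides a linear map $T_k$ with $U\subset T_k^{-1}A_{h_k}(p_k)\subset2U$. Put
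\[
	v_k(p)=\frac{v(p_k+T_kp)-v(p_k)-\langle v'(p_k),T_kp\rangle}{h_k},\qquad u_k=v_k^*,\qquad K_k=T_k^{-1}(K-p_k).
\]
The functions $u_k$ and $v_k$ are nonnegative and vanish at $0$, and $u_k$ is an affine rescaling of $u$. The points of $K_k$ are exposed for $v_k$. Since $v_k\le1$ on $U$, we have $\{u_k\le1\}\subset2U$.

Suppose that $p_k\to\bar p\in K$ and $h_k\to0$. Lemma \ref{lm:E} has the following consequences.
\begin{itemize}
	\item For every sequence $q_k\to\bar p$ we have $\diam A_{h_k}(q_k)\to0$, because $\bar p$ is exposed. In particular, $T_k\to0$.
	\item In the original coordinates, $\{u_k\le1\}$ is the set $X_k=\{x:u(x)+v(p_k)-\langle p_k,x\rangle\le h_k\}$. These sets shrink to the point $v'(\bar p)\in E$, and $\partial u(X_k)$ shrinks to $\bar p$.
\end{itemize}

\begin{lemma}\label{lm:scale}
If $L^2(K)>0$, then one can choose $p_k\to\bar p$ in $K$ and $h_k\to0$ so that
\begin{itemize}
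	\item[(a)] the subgradients of $u_k$ on $\{u_k\le1\}$ are bounded uniformly in $k$;
	\item[(b)] if the sequences $q_k$ and $v_k(q_k)$ are bounded, then $\dist(q_k,K_k)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $O$ be an open disc containing $K$. Put
\[
	I_h(p)=\int_{\{q\in O:\ \|p-q\|_q\le9\}}\frac{dq}{L^2(A_h(q))},\qquad
	P_{\Lambda,h}(p)=\frac{L^2\{q\notin K:\ q\sim p\}}{L^2(A_h(p))}.
\]
Here $q\sim p$ means that $\|q-p\|_p\le\Lambda$ and that the norms at $p$ and $q$ are equivalent with constant $\Lambda$. By Fubini's theorem, $\int I_h\,dp=81L^2(O)$, and
\[
	\int_KP_{\Lambda,h}\,dp\le\Lambda^6L^2\Big\{q\notin K:\ \dist(q,K)\le\Lambda\sup_{p\in K}\diam A_h(p)\Big\}\to0\quad\text{as }h\to0.
\]
So there are $h_k\to0$ and $p_k\in K$ with $I_{h_k}(p_k)$ bounded and $P_{k,h_k}(p_k)\le1/k$. Pass to a subsequence along which $p_k$ converges. Below, the norms are those of $v_k$ with $h=1$.

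(a) Let $u_k(x)\le1$ and $y\in\partial u_k(x)$. Then $-1\le v_k-\langle\cdot,x\rangle\le0$ on the segment $[0;y]$. Hence $\|z\|_z\le2$ for $z\in[0;y/2]$. Consider the cell $\{q:\|q-z\|_z\le\frac18\}$. For large $k$ it corresponds to a subset of $O$, and its points satisfy $\|q\|_q\le9$. By the equivalence of the norms, it contributes at least $2^{-10}$ to $I_{h_k}(p_k)$.

The cells of the points $z\in[0;y/2]$ with $|z|=64,64^2,\dots$ are disjoint. Indeed, suppose that the cells of $z$ and $z'$ meet and $|z|\ge64|z'|$. Then $\|z'\|_{z'}\le16\|z'\|_z\le\frac12$. By \eqref{eq:engulf} we get $\|z'\|_0\le2$, so $|z'|\le4$, which is false. The number of these points is therefore bounded, and so is $|y|$.

(b) Fix $0<\theta<1$. On the disc $(1-\theta)q_k+\theta U$ we have $v_k\le C$. Let $q$ lie in the concentric disc $U_k$ of half the radius. Then the unit ball of $\|\cdot\|_q$ contains a disc of radius independent of $k$. Conversely, if $\|z\|_q\le1$, then $v_k(q\pm z)\le1+2C$. The points $\pm z/(1+|q|)$ are convex combinations of $q\pm z$ and a point of $U$. So $v_k$ is bounded at these two points, which bounds $\|z\|_0$.

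Thus, for large $k$, all $q\in U_k$ satisfy $q\sim0$ with $\Lambda=k$. Hence $L^2(U_k\setminus K_k)\to0$, and $U_k$ meets $K_k$. Since $\theta$ is arbitrary, (b) follows.
\end{proof}

\section{Passage to the limit}
\label{sec:limit}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $x$ is regular but not exposed, then $u'(x)$ is a singular point of $v$. These points form a null set, so it suffices to prove that $L^2(u'(E))=0$. Suppose that $u'(E)$ contains a compact set $K$ of positive area, and apply Lemma \ref{lm:scale}.

\medskip
\emph{Step 1. The limit problem.}
The functions $u_k$ are uniformly Lipschitz on the sets $\{u_k\le1\}\subset2U$ and equal $1$ on their boundaries. Along a subsequence, these sets converge to a convex body $Q$, and $u_k\to u_\infty$ locally uniformly in $\Int Q$. The set $S=\{u_\infty<\frac12\}$ contains $0$, and $S\Subset\Int Q$. Since $u_\infty=\frac12$ on $\partial S$, the function $u_\infty$ is not affine on any chord through $0$.

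We may take $T_k$ to be a rotation times $\mathrm{diag}(a_k,b_k)$ with $a_k\ge b_k>0$. Let $N_k$ be the largest modulus of the derivatives $\partial_1^2$, $\partial_1\partial_2$, $\partial_2^2$, $\partial_1^3$ of $f(p_k+T_kp)$ at $p=0$. Put
\[
	f_k(p)=N_k^{-1}\big(f(p_k+T_kp)-f(p_k)-\langle f'(p_k),T_kp\rangle\big).
\]
Since $\det f''\ne0$ on $K$, we have $a_kb_k=O(N_k)$. The restriction of $f$ to a line has the form $1/(C+t^2)$, and its second and third derivatives never vanish together. Hence $a_k^3=O(N_k)$. All the other terms of the Taylor expansion are $O(a_k^2b_k+a_k^4)=o(N_k)$. So, along a subsequence, $f_k$ converges in $C^2_{\rm loc}$ to a nonzero polynomial
\[
	f_\infty(p)=\alpha p_1p_2+\frac\beta2p_1^2+\frac\gamma2p_2^2+\frac c6p_1^3.
\]
Moreover $\gamma c=0$, because $b_k^2a_k^3/N_k^2=O(a_k)$.

Two optimality conditions survive the rescaling. First, in any fixed disc and for large $k$, inequality \eqref{eq:first} holds for $v_k$ and the measure $D(f_k,v_k)$. Second, let $\varphi$ be a finite convex function with $\varphi<\frac12$ on $\partial S$, and let $\psi=(\varphi-u_\infty)_+$ on $S$. Then
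\begin{equation}\label{eq:raise}
	\int_Sf_\infty(u_\infty'+\eps\psi')\,dx\ge\int_Sf_\infty(u_\infty')\,dx,\qquad0\le\eps\le1.
\end{equation}
Indeed, for large $k$, replacing $u_k$ by $u_k+\eps(\varphi-u_k)_+$ in $S$ preserves convexity. It is a small variation of $u$ near a point where $0<u<M$, so it is admissible. The gradients converge boundedly almost everywhere, and \eqref{eq:raise} follows.

\medskip
\emph{Step 2. The sign of the Euler operator.}
Write $u_\infty''=B\,\Delta u_\infty$. We claim that
\begin{equation}\label{eq:sign}
	f_\infty''(p):B(x)\ge0\quad\text{for $\Delta u_\infty$-almost all $x\in S$ and all }p\in\partial u_\infty(x).
\end{equation}
Suppose that the inequality fails at $x_0$ for some $p_0\in\partial u_\infty(x_0)$. For $r_j\to0$ and $\rho_j>0$, put
\[
	u_k^j(x)=\frac{u_k(x_0+r_jx)-u_k(x_0)-r_j\langle p_0,x\rangle}{r_j\rho_j},\qquad k\le\infty.
\]
For finite $k$, the conjugate $v_k^j$ of $u_k^j$ equals $v_k(p_0+\rho_jp)/(r_j\rho_j)$ plus an affine function.

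Outside a $\Delta u_\infty$-null set of points $x_0$, we can arrange that $u_\infty^j$ converges locally uniformly to a convex function $g\ge0$ that is not affine and satisfies $g''=B(x_0)\Delta g$. There are two cases.
\begin{itemize}
	\item If $\partial u_\infty(x_0)$ is a segment, move $p_0$ into its relative interior and take $\rho_j=1$. Then $g$ is the support function of $\partial u_\infty(x_0)-p_0$.
	\item If $x_0$ is regular, we may assume that it is a Lebesgue point of $B$. A Radon measure has a nonzero tangent measure at almost every point \cite[Theorem 2.5]{Preiss}. So we may choose $r_j$ and $\rho_j$ such that $\Delta u_\infty^j$ converges weakly to a nonzero Radon measure. The nonnegative convex functions $u_\infty^j$ vanish at $0$, so they are locally bounded by the divergence theorem. A subsequence converges to the required $g$. Differentiability at $x_0$ implies $\rho_j\to0$.
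\end{itemize}

Suppose that $B(x_0)$ has rank two. Then $x_0$ is regular. After a linear change of variables, $g_{12}=0$ and $g_{11}=g_{22}$, so $g$ is a positive definite quadratic form. Along a diagonal sequence, $v_k^j\to g^*$. As in the proof of Theorem \ref{thm:anydim}(i), inequality \eqref{eq:first} with $\psi=(1-v_k^j)_+$ gives $f_\infty''(p_0):g''\ge0$, a contradiction.

Thus $B(x_0)=e\otimes e$ with $\langle f_\infty''(p_0)e,e\rangle<0$. Introduce coordinates by $p=se+te'$, and let $(\xi,\eta)$ be the dual coordinates of $x$. Up to a positive factor,
\[
	-D(f_k,v_k)=-(f_k)_{ss}(v_k)_{tt}+2(f_k)_{st}(v_k)_{st}-(f_k)_{tt}(v_k)_{ss}.
\]
Choose the transversal vector $e'$ short enough. Then, in a fixed neighborhood of $p_0$ and for large $k$, this measure is at least a positive constant times $3(v_k)_{tt}-\frac12(v_k)_{ss}$. So $v_k$ satisfies \eqref{eq:H} in that neighborhood.

Since $g\ge0$, the function $g$ depends on $\xi$ only. Choose $s_0$ strictly between $\inf g'$ and $\sup g'$, taking $s_0=0$ in the case of a segment. After multiplying all $r_j$ by a constant, we have $\partial g(-4)<s_0-\ell$ and $\partial g(4)>s_0+\ell$ for some $\ell>0$. If $\ell$ is small and $j$, $k$ are large, then $v_k^j$ satisfies \eqref{eq:H} in the square of half-side $2\ell$ centered at $(s_0,0)$. Translate the coordinate $s$ so that $s_0=0$.

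Fix a large $j$. For all large $k$, the subgradients $(s,t)$ of $u_k^j$ on the rectangle $|\xi|\le4$, $|\eta|\le25$ satisfy
\[
	|t|<\ell/4,\qquad s<-\ell\ \text{ if }\xi=-4,\qquad s>\ell\ \text{ if }\xi=4.
\]
Let $|s|\le\ell$ and $|\eta|\le25$. Then every minimum point $\xi$ of $u_k^j(\xi,\eta)-s\xi$ satisfies $|\xi|<4$, and $(\xi,\eta)\in\partial v_k^j(s,t)$ for some $|t|<\ell/4$. Together with monotonicity in $t$, this verifies the hypotheses of Lemma \ref{lm:cross} for $v_k^j$, with $\Pi=[-\ell;\ell]\times[-\ell/4;\ell/4]$ and $I=[-8;8]$.

So $v_k^j$ is affine on a segment crossing $\Pi$. By Lemma \ref{lm:hole}, it has no exposed points within distance $10^{-4}\ell$ of the midpoint. Let $q_k$ be the corresponding point for $v_k$. Since $j$ is fixed, $\dist(q_k,K_k)$ is bounded away from zero. On the other hand, $q_k$ is bounded and $v_k$ has a bounded subgradient at $q_k$, so $v_k(q_k)$ is bounded. This contradicts Lemma \ref{lm:scale}(b) and proves \eqref{eq:sign}.

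\medskip
\emph{Step 3. The Euler equation.}
By \eqref{eq:sign} and the chain rule, the measure $m=\Div f_\infty'(u_\infty')$ is nonnegative in $S$. Differentiating \eqref{eq:raise} at $\eps=0$ for a constant $\varphi<\frac12$ gives $\int(\varphi-u_\infty)_+\,dm\le0$. Hence $m=0$ in $S$, and equality holds in \eqref{eq:sign}.

We deduce that $f_\infty''$ is indefinite everywhere, and that $\vartheta=\partial_1u_\infty$ is locally Lipschitz in $S$ if $c\ne0$.

If $c=0$, then $f_\infty''$ is a nonzero constant matrix. If it were semidefinite, the equation $m=0$ would make $u_\infty$ affine in some direction. This is excluded by Step 1.

If $c\ne0$, then $\gamma=0$, and $(\beta+cp_1)B_{11}+2\alpha B_{12}=0$ for almost all $x$ and all $p\in\partial u_\infty(x)$. At almost every singular point this forces $B_{11}=0$, since otherwise $p_1$ varies along $\partial u_\infty(x)$. So the derivative of $\vartheta$ has no jump part, and
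\begin{equation}\label{eq:burgers}
	(\beta+c\vartheta)\,\partial_1\vartheta+2\alpha\,\partial_2\vartheta=0.
\end{equation}
By the chain rule, $\partial_1\Psi(\vartheta)+2\alpha\,\partial_2\Phi(\vartheta)=0$ whenever $\Phi\in C^1$ and $\Psi'(\lambda)=(\beta+c\lambda)\Phi'(\lambda)$. Since $\Phi'$ is arbitrary, for almost every $\lambda$ the characteristic function of $\{\vartheta>\lambda\}$ has zero derivative in the direction $(\beta+c\lambda,2\alpha)$.

If $\alpha=0$, then $\vartheta$ does not depend on $x_1$, which is again excluded by Step 1. So $\alpha\ne0$ and $\det f_\infty''=-\alpha^2<0$. Since $\vartheta$ is monotone in $x_1$, the set $\{\vartheta>\lambda\}$ is, up to a null set, the intersection of $S$ with a half-plane whose boundary has direction $(\beta+c\lambda,2\alpha)$. These sets are nested, so their boundary lines do not cross in $S$. The slopes $dx_1/dx_2$ of the lines for $\lambda$ and $\lambda'$ differ by $c(\lambda-\lambda')/2\alpha$. In a compact part of $S$, the horizontal distance between the lines is therefore at least a positive multiple of $|\lambda-\lambda'|$. Thus $\partial_1\vartheta$ is locally bounded, and by \eqref{eq:burgers} so is $\partial_2\vartheta$.

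\medskip
\emph{Step 4. A better competitor.}
Let $\kappa=1/20$. Since $S\subset2U$, the function $u_\infty-2\kappa|x|^2$ is positive on $\partial S$. It vanishes at $0$, so it attains its minimum over $\overline S$ at a point $x_0\in S$. Hence $u_\infty\ge l+2\kappa|x-x_0|^2$ in $S$, where $l$ is an affine function supporting $u_\infty$ at $x_0$.

Choose a unit vector $e$ with $\nu=\langle f_\infty''(l')e,e\rangle>0$. For small $\tau>0$ put
\[
	\varphi=l+\tau+\kappa\langle e,x-x_0\rangle^2,\qquad\psi=(\varphi-u_\infty)_+.
\]
The function $\psi$ is nonzero and is supported in the disc $|x-x_0|^2\le\tau/\kappa$. For our polynomial the trapezoid rule has an exact remainder:
\[
	f_\infty(q)-f_\infty(p)=\tfrac12\big\langle f_\infty'(q)+f_\infty'(p),\,q-p\big\rangle-\tfrac c{12}(q_1-p_1)^3.
\]
Integrating by parts and using $m=0$, we obtain
\[
	\int_S\big(f_\infty(u_\infty'+\psi')-f_\infty(u_\infty')\big)\,dx
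	=-\kappa\int\psi\,\langle f_\infty''(\varphi')e,e\rangle\,dx-\frac c{12}\int(\partial_1\psi)^3\,dx.
\]
If $c\ne0$, the function $\chi=\partial_1\varphi-\vartheta$ is Lipschitz near $x_0$ by Step 3. It does not depend on $\tau$ and vanishes at $x_0$. Therefore
\[
	\int(\partial_1\psi)^3\,dx=\int\chi^2\,\partial_1\psi\,dx=-2\int\psi\,\chi\,\partial_1\chi\,dx=O(\sqrt\tau)\int\psi\,dx.
\]
In either case the increment equals $(-\kappa\nu+O(\sqrt\tau))\int\psi\,dx$, which is negative for small $\tau$. This contradicts \eqref{eq:raise} with $\eps=1$, and the theorem is proved.
\end{proof}

\end{document}
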